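# Simplices do not maximize the Cheeger constant under width constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ftouhi, Lucardesi and Saracco proved that the equilateral triangle has the largest Cheeger constant among planar convex bodies of given minimal width. We ask whether the regular simplex plays the same role in $\mathbb R^d$. We show that it does not, even locally, for every $d\ge3$ with the possible exception of $d=4$ and $d=6$. We also measure the failure: as $d\to\infty$, the ratio between the optimal value and that of the regular simplex converges to a number strictly between $1$ and $1.091$.

## 1. Introduction

Let $K\subset\mathbb R^d$ be a *convex body*, that is, a compact convex set with interior points. Its *Cheeger constant* is
$$
h(K)=\inf\left\{\frac{P(E)}{|E|}\,:\,E\subseteq K,\ |E|>0\right\},
$$
where $P$ is the perimeter and $|\cdot|$ the volume. Minimizers are called *Cheeger sets*. The *minimal width* $w(K)$ is the least distance between two parallel hyperplanes enclosing $K$. The product $w(K)h(K)$ is scale invariant, and we set
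$$
M_d=\sup\{\,w(K)h(K)\,:\,K\subset\mathbb R^d\text{ a convex body}\,\}.
$$

Confirming a conjecture of Henrot and Lucardesi [8], Ftouhi, Lucardesi and Saracco [6, Thm. 3.1] showed that $M_2$ is attained exactly by equilateral triangles. Another proof, together with the analogous theorem for the first Dirichlet eigenvalue, is given by Bogosel [3].

The problem in arbitrary dimension appears in [6, Lem. 4.2], where $M_d$ is shown to be finite but no optimal shape is identified. The best upper bound that we know from the literature is
$$
M_d\le 2d\sqrt{d+1}.\tag{1.1}
$$
It follows by testing $h(K)$ with an inscribed ball and using Steinhagen's inequality between width and inradius [14]. Since the regular simplex is extremal in Steinhagen's inequality in every dimension, it is natural to ask:

*Is $M_d$ attained by the regular simplex? If not, how far from optimal is it?*

For strictly monotone functionals, such as the volume or the first Dirichlet eigenvalue, the corresponding question is easy. Indeed, the regular tetrahedron can be cut near its vertices with no loss of width, a fact behind Heil's construction [7]; see also [10]. However, the Cheeger constant does not see a cut that misses the Cheeger set, and this set stays away from vertices and edges. One has to locate the Cheeger set, and the explicit planar description of Kawohl and Lachand-Robert [9] is not available for $d\ge3$.

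In Theorem 3.1 we answer the first question in the negative for all $d\ge3$, $d\ne4,6$, by means of a cut almost parallel to a facet. The second question is addressed by Theorems 3.3 and 3.4. We replace (1.1) with $M_d<6d+3$, and we show that the regular simplex misses $M_d$ by a factor that converges to a limit in $(1,1.091)$.

Section 2 collects notation and known facts. Section 3 contains the statements and the ideas of the proofs, which are carried out in Section 4.

## 2. Notations and definitions

We write $\mathcal K^d$ for the class of convex bodies in $\mathbb R^d$, $B_1$ for the closed unit ball, $\omega_d$ for its volume, and $s^\pm=\max\{\pm s,0\}$. Comparing support functions, one has
$$
w(K)\ge w\iff wB_1\subset K-K=\{x-y:x,y\in K\}.\tag{2.1}
$$
We denote by $\lambda_1(K)$ the first Dirichlet eigenvalue of the interior of $K$, and by $r(K)$ the inradius. Cheeger's inequality and Steinhagen's inequality [14] give
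$$
h(K)^2\le4\lambda_1(K),\qquad w(K)\le2\sqrt{d+1}\;r(K).\tag{2.2}
$$

By a theorem of Alter and Caselles [2, Thm. 1], every $K\in\mathcal K^d$ has exactly one Cheeger set up to null sets, and it is convex and of class $C^{1,1}$. We always take it closed. By the first variation, the part of its boundary lying in the interior of $K$ has mean curvature $h(K)$. Here the mean curvature is the sum of the principal curvatures.

Throughout, $n=d+1$ and $m=\lfloor n/2\rfloor$. We fix unit vectors $\nu_1,\dots,\nu_n\in\mathbb R^d$ with $\nu_i\cdot\nu_j=-1/d$ for $i\neq j$, and we let
$$
T=T_d=\{x: x\cdot\nu_i\le1\ \text{for all } i\}
$$
be the regular simplex of inradius $1$. Its barycentric coordinates are $b_i(x)=(1-x\cdot\nu_i)/n$, and
$$
|x-y|^2=dn\sum_{i=1}^n\big(b_i(x)-b_i(y)\big)^2.\tag{2.3}
$$
The Cheeger set of $T$ is denoted by $C$. By uniqueness, it has all the symmetries of $T$. The *contact set* is
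$$
\Gamma=C\cap\{b_n=0\}.
$$
It lies in the facet with center $\nu_n$, a point with barycentric coordinates $(1/d,\dots,1/d,0)$.

## 3. Statement of main results

Our first theorem shows that the planar result of [6] breaks down already in $\mathbb R^3$.

**Theorem 3.1** (Non-optimality of simplices). *Let $d\ge3$ and $d\notin\{4,6\}$. There exists $\beta\in(1/m,1)$ such that, for all small $\varepsilon>0$, the polytope*
$$
K_\varepsilon=\{\,x\in T\,:\,b_n(x)\ge\varepsilon\,(b_1(x)-\beta)\,\}\tag{3.1}
$$
*satisfies*
$$
w(K_\varepsilon)=w(T)\qquad\text{and}\qquad h(K_\varepsilon)>h(T).
$$
*In particular, $T$ is not a local maximizer of $w(\cdot)h(\cdot)$ for the Hausdorff distance. Moreover, $w(S)h(S)<M_d$ for every simplex $S\in\mathcal K^d$.*

For any $\beta>1/m$ and small $\varepsilon$, the cut (3.1) preserves the width. The task is therefore to find a point of $\Gamma$ with $b_1>1/m$. For the tetrahedron, this means that the Cheeger set touches a face outside its medial triangle.

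We obtain such a point without determining $C$. The total area of contact turns out to be equal to $|C|$, which we bound from below. Hence $\Gamma$ contains points far from the center of the facet. A polarization argument then shows that the largest distance is attained in the direction of a vertex.

**Remark 3.2.** For $d=4$ and $d=6$ our estimate of the area of $\Gamma$ is too weak, and we do not know whether $T$ is a maximizer. In any case it is not the only one up to similarity, since Lemma 4.1 provides proper convex subsets of $T$ with the same width. Thus [6, Thm. 3.1], with its equality case, extends to no dimension $d\ge3$.

To see how much can be gained over the simplex, we need an upper bound with a nearly sharp constant.

**Theorem 3.3** (Upper bound). *For every $K\in\mathcal K^d$,*
$$
w(K)^2\lambda_1(K)\le(3d+1)(3d+2)\qquad\text{and}\qquad w(K)h(K)<6d+3 .
$$

This improves (1.1) for all $d\ge10$. The proof uses an exponential weight $F$ on the cone over $K$. The width controls the gradient of the autocorrelation of $F$, and Plancherel's theorem transfers this control to $F*F$, which is supported in the cone. Passing from $K$ to $K-K$ through an autocorrelation goes back to Rogers and Shephard; see [12, Sect. 10.1]. Convolutions are also used, in a different way, by Colbrook and Stepaniants [5] to bound $\lambda_1$ in terms of the volume after a linear change of variables.

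Let $-a=-2.3381\ldots$ be the first zero of the Airy function $\operatorname{Ai}$, and put
$$
\kappa_0=8\,(a/3)^{3/2}=5.504\ldots
$$

**Theorem 3.4** (Asymptotic gap). *The limit $\kappa=\lim_{d\to\infty}M_d/d$ exists and satisfies $\kappa_0<\kappa\le6$. Moreover,*
$$
\lim_{d\to\infty}\frac{M_d}{w(T_d)h(T_d)}=\frac{\kappa}{\kappa_0}\in(1,\,1.091).
$$

**Remark 3.5.** We do not determine $\kappa$, nor an optimal body for any $d\ge3$. None of our arguments requires the supremum $M_d$ to be attained.

## 4. Proofs of statements

In Section 4.1 we study the cuts (3.1) and the contact set. Theorems 3.1, 3.3 and 3.4 are proved in Sections 4.2, 4.3 and 4.4, respectively.

### 4.1. Cuts and contact sets

In this section $d\ge3$ and $h=h(T)$. The value of $w(T)$ in the next lemma is classical, see [1].

**Lemma 4.1.** *One has $w(T)^2=dn^2/(m(n-m))$. If $\beta>1/m$, then $w(K_\varepsilon)=w(T)$ for all small $\varepsilon>0$.*

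*Proof.* For $z\in\mathbb R^d$ let $\zeta_i=-z\cdot\nu_i/n$, so that $\sum_i\zeta_i=0$. Put $\ell(z)=\sum_i\zeta_i^+=\sum_i\zeta_i^-$.

If $z=x-y$ with $x,y\in T$, then $\zeta_i^+\le b_i(x)$, and so $\ell(z)\le1$. Conversely, if $\ell(z)\le1$, the two points with barycentric coordinates
$$
\big(\zeta_1^\pm,\dots,\zeta_d^\pm,\ \zeta_n^\pm+1-\ell(z)\big)\tag{4.1}
$$
belong to $T$ and differ by $z$. Hence $T-T=\{\ell\le1\}$.

Let $z\neq0$, and let $k$ be the number of positive $\zeta_i$. By (2.3) and the Cauchy–Schwarz inequality,
$$
\frac{|z|^2}{dn}=\sum_i\zeta_i^2\ge\ell(z)^2\Big(\frac1k+\frac1{n-k}\Big)\ge\ell(z)^2\frac{n}{m(n-m)}.
$$
Equality holds throughout exactly when $k\in\{m,n-m\}$ and the $\zeta_i$ take only the values $\ell(z)/k$ and $-\ell(z)/(n-k)$. By (2.1), this gives the value of $w(T)$. It also shows that on the sphere $|z|=w(T)$ the equality $\ell(z)=1$ forces $|\zeta_1|\le1/m$.

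By compactness, there is $\varepsilon_0>0$ such that $1-\ell(z)\ge\varepsilon_0$ whenever $|z|=w(T)$ and $|\zeta_1|\ge\beta$. Let $\varepsilon\le\varepsilon_0$ and $|z|=w(T)$. If $|\zeta_1|\le\beta$, both points (4.1) satisfy $b_1\le\beta$. Otherwise, both satisfy $b_n\ge\varepsilon_0\ge\varepsilon(b_1-\beta)$. In either case they lie in $K_\varepsilon$, and (2.1) concludes the proof. ∎

**Lemma 4.2.** *One has $n\,\mathcal H^{d-1}(\Gamma)=|C|$.*

*Proof.* The outer normal $\nu$ of $C$ is Lipschitz, so the mean curvature $H$ is defined almost everywhere. On $C\cap\{b_i=0\}$ we have $\nu=\nu_i$. Therefore these $n$ congruent sets are disjoint, and on each of them $x\cdot\nu=1$ and $H=0$ almost everywhere. On the rest of $\partial C$ we have $H=h$. The divergence theorem, applied first on $\partial C$ and then in $C$, gives
$$
(d-1)P(C)=\int_{\partial C}H\,x\cdot\nu=h\,\big(d|C|-n\,\mathcal H^{d-1}(\Gamma)\big).
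$$
Since $P(C)=h|C|$, the claim follows. ∎

The next proof uses polarization, for which we refer to [4]. The usual half-space is replaced here by a union of three wedges.

**Lemma 4.3.** *Let $\varrho=\max_{x\in\Gamma}|x-\nu_n|$. There is $x\in\Gamma$ such that*
$$
\varrho=\big(d\,b_1(x)-1\big)\sqrt{\tfrac{d+1}{d-1}}.
$$

*Proof.* *Step 1: coordinates.* Fix $2\le j<k\le d$, and let $\Pi$ be the plane spanned by $\nu_1-\nu_j$ and $\nu_1-\nu_k$. Write points as $(s,\theta,y)$, where $(s,\theta)$ are polar coordinates in $\Pi$ and $y\in\Pi^\perp$. The coordinates $b_l$ with $l\ne1,j,k$ depend only on $y$, and so does $\bar b=(b_1+b_j+b_k)/3$. For a suitable choice of the angle and a constant $c>0$,
$$
b_1=\bar b+cs\cos\theta,\qquad b_j=\bar b+cs\cos(\theta-\tfrac{2\pi}3),\qquad b_k=\bar b+cs\cos(\theta+\tfrac{2\pi}3).
$$
Both $T$ and $C$ are invariant under $\theta\mapsto\theta+2\pi/3$. For $|\theta|\le\pi/3$, the least of these three numbers is $\bar b-cs\cos(\pi/3-|\theta|)$. Hence, for fixed $(s,y)$, the function $\mathbf 1_T$ is a nondecreasing function of $\cos3\theta$.

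*Step 2: if $(s_0,\theta_0,y_0)\in C$, then $(s_0,0,y_0)\in C$.* We may assume $s_0>0$ and $0<\theta_0<2\pi/3$. Let $\sigma$ be the reflection $\theta\mapsto\theta_0-\theta$, and let
$$
\Omega=\{s>0,\ \cos3\theta>\cos3(\theta_0-\theta)\}=\{s>0,\ \sin3(\theta-\theta_0/2)<0\}.
$$
This is a union of three open wedges. It contains $(s_0,0,y_0)$, and $\sigma(\Omega)$ is the complement of $\overline\Omega$. For a function $f$, define
$$
f^\#=\max\{f,f\circ\sigma\}\ \text{ in }\Omega,\qquad f^\#=\min\{f,f\circ\sigma\}\ \text{ elsewhere}.
$$
By Step 1, $\mathbf 1_T^\#=\mathbf 1_T$. Therefore $\mathbf 1_C^\#$ is the characteristic function of a set $C^\#\subset T$ with $|C^\#|=|C|$.

Let $f_\delta=(1-\operatorname{dist}(\cdot,C)/\delta)^+$. A point of $\partial\Omega$ and its image under $\sigma$ differ by a rotation through a multiple of $2\pi/3$. Thus $f_\delta=f_\delta\circ\sigma$ on $\partial\Omega$, and $f_\delta^\#$ is Lipschitz. Moreover,
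$$
\int|\nabla f_\delta^\#|=\int_\Omega\Big(|\nabla\max\{f_\delta,f_\delta\circ\sigma\}|+|\nabla\min\{f_\delta,f_\delta\circ\sigma\}|\Big)=\int|\nabla f_\delta|.
$$
As $\delta\to0$, the right-hand side tends to $P(C)$, while $f_\delta^\#\to\mathbf 1_{C^\#}$ in $L^1$. By lower semicontinuity, $P(C^\#)\le P(C)$. So $C^\#$ is a Cheeger set of $T$, and it agrees with $C$ up to a null set.

It follows that $(\sigma(C)\cap\Omega)\setminus C$ is null. Since $\sigma(C)$ is a convex body and $\Omega\setminus C$ is open, this set is empty. As $(s_0,0,y_0)\in\sigma(C)\cap\Omega$, Step 2 is proved.

*Step 3: conclusion.* Among the points of $\Gamma$ at distance $\varrho$ from $\nu_n$, choose $x$ with $b_1(x)$ maximal. By symmetry, $b_1(x)\ge1/d$.

Suppose that $b_j(x)\ne b_k(x)$ for some $2\le j<k\le d$. Then Step 2 yields a point of $C$ with a strictly larger $b_1$. Since $\nu_n\perp\Pi$, this point still lies in $\Gamma$ at distance $\varrho$ from $\nu_n$, a contradiction. Hence $b_2(x)=\dots=b_d(x)$, and (2.3) gives
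$$
\varrho^2=dn\,\frac d{d-1}\Big(b_1(x)-\frac1d\Big)^2.\qquad∎
$$

The point provided by Lemma 4.3 satisfies $b_1>1/m$ exactly when $\varrho>\tau$, where
$$
\tau=\Big(\frac dm-1\Big)\sqrt{\frac{d+1}{d-1}},\qquad\text{that is,}\qquad
\tau^2=\begin{cases}\frac{d-1}{d+1}&\text{if }d\text{ is odd},\\[2pt] \frac{d+1}{d-1}&\text{if }d\text{ is even}.\end{cases}
$$

**Lemma 4.4.** *If $d\notin\{4,6\}$, then $\mathcal H^{d-1}(\Gamma)>\omega_{d-1}\tau^{d-1}$. In particular, $\varrho>\tau$.*

*Proof.* For $s>0$ put $R=\sqrt{1+s^2}$ and
$$
\alpha_d=\frac{\omega_d}{\omega_{d-1}},\qquad A(s)=n\,s^{d-1},\qquad V(s)=\alpha_dR^d-s^{d+1}.
$$
By Lemma 4.2, we have to prove that
$$
|C|>\omega_{d-1}A(\tau).\tag{4.2}
$$

*Step 1: two estimates.* Let $W=T\cap RB_1$. The flat part of $\partial W$ has area $\Sigma\le\omega_{d-1}A(s)$. Each of the $n$ caps removed from the ball has volume at most
$$
\omega_{d-1}\int_1^Rt\,(R^2-t^2)^{\frac{d-1}2}\,dt=\omega_{d-1}\frac{s^{d+1}}{n},
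$$
so $|W|\ge\omega_{d-1}V(s)$. By the divergence theorem, $d|W|=R(P(W)-\Sigma)+\Sigma$. Using $W$ as a competitor for $h$, we get
$$
Rh\le d+(R-1)\frac{A(s)}{V(s)}\qquad\text{whenever }V(s)>0.\tag{4.3}
$$

Next, the support function of $W$ is at most $R$ on the unit sphere and at most $1$ at each $\nu_i$. Minkowski's first inequality [12, Thm. 7.2.1] and Lemma 4.2 give
$$
d\,|C|^{1-\frac1d}|W|^{\frac1d}\le\int_{\partial C}\max_{y\in W}\,y\cdot\nu\le R\big(P(C)-|C|\big)+|C|.
$$
Since $P(C)=h|C|$, it follows that
$$
|C|\ge\omega_{d-1}V(s)\left(\frac d{R(h-1)+1}\right)^d.\tag{4.4}
$$

*Step 2: the case $d\ne8$.* Take $s=\tau$. If $V(\tau)>A(\tau)$, then (4.3) gives $R(h-1)+1\le d$, and (4.4) gives (4.2). The condition $V(\tau)>A(\tau)$ reads
$$
\alpha_d\,\tau\,(1+\tau^{-2})^{d/2}>d+1+\tau^2.\tag{4.5}
$$
For $d=3,5,7$ it is checked directly:

| $d$ | $\alpha_d$ | $\tau^2$ | left side | right side |
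|---|---|---|---|---|
| 3 | $4/3$ | $1/2$ | $4.89\ldots$ | $9/2$ |
| 5 | $16/15$ | $2/3$ | $8.60\ldots$ | $20/3$ |
| 7 | $32/35$ | $3/4$ | $15.3\ldots$ | $35/4$ |

Let $d\ge9$, so that $\tau^2\le11/9$. The sequence $\alpha_d=\int_{-1}^1(1-t^2)^{(d-1)/2}dt$ is decreasing and $\alpha_d\alpha_{d+1}=2\pi/(d+1)$. Hence $\alpha_d^2\ge2\pi/(d+1)$. Moreover, $t\mapsto t(1+t^{-2})^{d/2}$ is decreasing for $0<t<\sqrt{d-1}$. Thus (4.5) follows from
$$
\sqrt{\frac{22\pi}{9(d+1)}}\,\Big(\frac{20}{11}\Big)^{d/2}>d+\frac{20}9 .
$$
For $d=9$ the two sides are $12.9\ldots$ and $11.2\ldots$. When $d\geq 9$ increases by one, the left side is multiplied by more than $1.2$ and the right side by less than $1.1$. So the inequality holds for all $d\ge9$.

*Step 3: the case $d=8$.* Here $\alpha_8=35\pi/128$, and we use two different radii. For $R=\sqrt3$ we have $A=72\sqrt2<101.9$ and $V=81\alpha_8-16\sqrt2>46.9$. Hence (4.3) gives $h<5.55$.

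For $R=3/2$ we have $V=(3/2)^8\alpha_8-(5/4)^{9/2}>19.2$ and $R(h-1)+1<7.825$. By (4.4),
$$
\frac{|C|}{\omega_7}>19.2\,\Big(\frac8{7.825}\Big)^8>22.4,
$$
whereas $A(\tau)=9\,(9/7)^{7/2}<21.7$. This proves (4.2). ∎

### 4.2. Proof of Theorem 3.1

By Lemmas 4.3 and 4.4, there is $x\in\Gamma$ with $b_1(x)>1/m$. Fix $\beta\in(1/m,b_1(x))$. By Lemma 4.1, $w(K_\varepsilon)=w(T)$ for small $\varepsilon>0$.

Since $b_n(x)=0$, the point $x$ belongs to $C$ but not to $K_\varepsilon$. Hence $|C\setminus K_\varepsilon|>0$. If $h(K_\varepsilon)=h(T)$, the Cheeger set of $K_\varepsilon$ would be a second Cheeger set of $T$, which is impossible. As $K_\varepsilon\subset T$, we conclude that $h(K_\varepsilon)>h(T)$. Also, $K_\varepsilon\supset T\cap\{b_n\ge\varepsilon\}$, so $K_\varepsilon\to T$ as $\varepsilon\to0$.

It remains to show that $w(S)h(S)\le w(T)h(T)$ for every simplex $S$. We use the averaging method of Laugesen and Siudeja [11]. Up to a translation, $S=QT$ for an invertible matrix $Q$. Let $c^2=\operatorname{tr}(Q^{-1}Q^{-\top})/d$ with $c>0$. The symmetry group of $T$ acts irreducibly, so the mean of $|Q^{-\top}e|^2$ over any orbit of unit vectors $e$ is $c^2$. Since $C$ is invariant under this group, the Cauchy–Schwarz inequality gives
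$$
h(S)\le\frac{P(QC)}{|QC|}=\frac1{|C|}\int_{\partial C}|Q^{-\top}\nu|\le c\,h(T).
$$
By the same averaging, some direction $e$ of minimal width of $T$ satisfies $|Q^{-\top}e|\ge c$. The width of $S$ in the direction of $Q^{-\top}e$ equals $w(T)/|Q^{-\top}e|$. Hence $w(S)\le w(T)/c$, and the claim follows. ∎

### 4.3. Proof of Theorem 3.3

Let $w=w(K)$. In $\mathbb R^{d+1}$ consider the convex cone $D=\{(x,t):t\ge0,\ x\in tK\}$ and the bounded integrable function $F(x,t)=e^{-t}\mathbf 1_D(x,t)$. Define
$$
g(\xi)=\int F(\eta+\xi)F(\eta)\,d\eta,\qquad U=F*F.
$$
Both functions are continuous and square integrable, and $g$ is even.

*Step 1: the gradient of $g$.* Let $p=(y,1)$ with $y\in K$, and let $s\ge0$. Since $D+sp\subset D$, we have $F(\cdot+sp)\ge e^{-s}F$. Therefore $g(\xi+sp)\ge e^{-s}g(\xi)$ for every $\xi$. Applying this at the point $-\xi-sp$ and using evenness, we obtain
$$
e^{-s}g(\xi)\le g(\xi+sp)\le e^{s}g(\xi).
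$$
The vectors $p$ span $\mathbb R^{d+1}$ and $g(0)>0$. So $g$ is positive and $\log g$ is Lipschitz. In particular, $g\in H^1(\mathbb R^{d+1})$.

At each point of differentiability, $|\nabla_xg\cdot y+\partial_tg|\le g$ for all $y\in K$. Thus $\nabla_xg\cdot(y-y')\le2g$ for all $y,y'\in K$, and (2.1) gives
$$
w\,|\nabla_xg|\le2g\qquad\text{almost everywhere}.
$$

*Step 2: transfer to $U$.* The Fourier transforms satisfy $|\widehat U|=|\widehat F|^2=\widehat g$. By Plancherel's theorem, $U\in H^1(\mathbb R^{d+1})$ and
$$
\frac{\int|\nabla_xU|^2}{\int U^2}=\frac{\int|\nabla_xg|^2}{\int g^2}\le\frac4{w^2}.\tag{4.6}
$$

*Step 3: back to $K$.* The function $U$ vanishes outside $D+D=D$. For $t>0$,
$$
U(x,t)=e^{-t}\,\big|D\cap((x,t)-D)\big|=e^{-t}\,t^{d+1}\,u(x/t),
$$
where $u(x)=|D\cap((x,1)-D)|$. Almost every slice of $U$ belongs to $H^1(\mathbb R^d)$, hence so does $u$. Since $u$ vanishes outside $K$ and is not identically zero, it is admissible for $\lambda_1(K)$. The left side of (4.6) equals
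$$
\frac{\int_0^\infty e^{-2t}t^{3d}\,dt}{\int_0^\infty e^{-2t}t^{3d+2}\,dt}\cdot\frac{\int|\nabla u|^2}{\int u^2}\ \ge\ \frac{4\,\lambda_1(K)}{(3d+1)(3d+2)}.
$$
This proves the first inequality. By (2.2), $w\,h(K)\le2\sqrt{(3d+1)(3d+2)}<6d+3$. ∎

### 4.4. Proof of Theorem 3.4

Our lower bounds rest on the following form of the classical estimate of $h$ by vector fields.

**Lemma 4.5.** *Let $Y$ be a Lipschitz vector field on a convex body $K$. Suppose that $\|DY\|_{\rm op}\le L$ and $\operatorname{div}Y\ge|Y|^2+\Lambda$ almost everywhere, with $\Lambda>L$. Then $h(K)\ge2\sqrt{\Lambda-L}$.*

*Proof.* Let $0<\eta<\Lambda-L$ and $N=\sqrt{|Y|^2+\eta}$. Then $|Y/N|\le1$ and
$$
\operatorname{div}\frac YN\ge\frac{\operatorname{div}Y-L}{N}\ge N+\frac{\Lambda-L-\eta}{N}\ge2\sqrt{\Lambda-L-\eta}.
$$
Integrate over the Cheeger set of $K$, apply the divergence theorem, and let $\eta\to0$. ∎

We first compare the simplex with a suitable truncation of it.

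**Proposition 4.6.** *One has $\displaystyle\liminf_{d\to\infty}\frac{M_d}d>\kappa_0=\lim_{d\to\infty}\frac{w(T_d)h(T_d)}d$.*

*Proof.* For $t\in\mathbb R^n$ write $\langle t\rangle=\frac1n\sum_it_i$, and let $\mathbf e=(1,\dots,1)$. Functions of one variable act on vectors coordinatewise. For $\mu>0$, the set
$$
S_\mu=\{t:\langle t\rangle=\mu,\ t_i\ge0\text{ for all }i\}
$$
is a regular $d$-simplex. By Lemma 4.1 and (2.3), $w(S_\mu)\sim2\mu\sqrt n$ as $n\to\infty$.

Fix $\mu=2a/3$. For $\vartheta\in\{0,1\}$, let $G(s)=\frac\vartheta2(s-4\mu)^+$, and consider the convex set
$$
K^\vartheta=\{t:\langle t\rangle=\mu,\ t_i\ge\langle G(t)\rangle\text{ for all }i\}.
$$
Note that $K^0=S_\mu$.

*Step 1: $w(K^\vartheta)\ge2\mu\sqrt n$.* Let $\langle z\rangle=0$ and $\langle z^2\rangle\le4\mu^2$. Put $c=\mu-\frac12\langle|z|\rangle\in[0,\mu]$, where $|z|=(|z_i|)_i$. The two points $t=z^\pm+c\mathbf e$ have mean $\mu$ and differ by $z$. For both of them,
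$$
G(t_i)\le\tfrac12(|z_i|-3\mu)^+\le\frac{(|z_i|-2\mu)^2}{8\mu}.
$$
Averaging gives $\langle G(t)\rangle\le(8\mu^2-4\mu\langle|z|\rangle)/(8\mu)=c\le t_i$. So both points lie in $K^\vartheta$, and (2.1) applies.

*Step 2: lower bound for $h(K^\vartheta)$.* Let $q(s)=s+G(s)$. Let $a_\vartheta$ be the first Dirichlet eigenvalue of $-\frac{d^2}{ds^2}+q$ on $(0,\infty)$, with positive $L^2$-normalized eigenfunction $\phi_\vartheta$. Then $\phi_0$ is a multiple of $\operatorname{Ai}(\cdot-a)$ and $a_0=a$. Moreover $a_1>a$, because for $\vartheta=1$ one has $a_1\ge a+\int G\phi_1^2$.

Fix $\delta>0$ and set $\psi(s)=-(\phi_\vartheta'/\phi_\vartheta)(s+\delta)$ for $s\ge0$. Then
$$
\psi'(s)=\psi(s)^2+a_\vartheta-q(s+\delta)\ge\psi(s)^2+a_\vartheta-q(s)-2\delta.
$$
For large $s$ the potential is affine, so $\phi_\vartheta$ is a multiple of a rescaled and translated Airy function there. Since $(\log\operatorname{Ai})''\to0$ at $+\infty$, we have $|\psi'|\le L$ on $[0,\infty)$ for some $L$ independent of $n$.

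For $t\in K^\vartheta$ let $s_i=t_i-\langle G(t)\rangle\in[0,t_i]$ and $X(t)=(\psi(s_i))_i$. Let $Y$ be the orthogonal projection of $X$ onto $\mathbf e^\perp$. Almost everywhere on $K^\vartheta$,
$$
DX=\operatorname{diag}(\psi'(s_i))\,(I-\mathbf e\otimes\gamma),\qquad\gamma=\frac{G'(t)}n,\qquad|\mathbf e|\,|\gamma|\le\frac12 .
$$
Hence $\|DY\|_{\rm op}\le\|DX\|_{\rm op}\le3L/2$. The rank-one term changes the trace by at most $L/2$, and passing to $\mathbf e^\perp$ changes it by at most $3L/2$. Furthermore,
$$
\langle q(s)\rangle=\mu-\langle G(t)\rangle+\langle G(s)\rangle\le\mu.
$$
Therefore the divergence of $Y$ within the hyperplane satisfies
$$
\operatorname{div}Y\ge\sum_i\psi'(s_i)-2L\ge|Y|^2+n(a_\vartheta-\mu-2\delta)-2L .
$$
Apply Lemma 4.5 and Step 1, and let first $d\to\infty$ and then $\delta\to0$. This gives
$$
\liminf_{d\to\infty}\frac{w(K^\vartheta)h(K^\vartheta)}d\ge4\mu\sqrt{a_\vartheta-\mu}.
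$$
The right-hand side equals $\kappa_0$ for $\vartheta=0$ and exceeds $\kappa_0$ for $\vartheta=1$.

*Step 3: upper bound for the simplex.* Let $f=\phi_0^2$, extended by zero, and let $\mu_0=\int sf(s)\,ds$. Then $\int f'^2/f=4\int\phi_0'^2=4(a-\mu_0)$. Let $\chi$ be the continuous function equal to $1$ up to $\mu_0+\delta$, equal to $0$ after $\mu_0+2\delta$, and affine in between. Put
$$
v(t)=\chi(\langle t\rangle)\prod_{i=1}^nf(t_i).
$$
By the law of large numbers, $\int v\to1$ as $n\to\infty$. By the Cauchy–Schwarz inequality,
$$
\int|\nabla v|\le2\sqrt{n(a-\mu_0)}+\frac1{\delta\sqrt n}.
$$
Integrating $v$ along the lines parallel to $\mathbf e$, we get a function $\tilde v$ on the hyperplane $\{\langle t\rangle=\mu_0+2\delta\}$. It is supported in $S_{\mu_0+2\delta}$, and it satisfies $\int\tilde v=\int v$ and $\int|\nabla\tilde v|\le\int|\nabla v|$. By the coarea formula, $h(S_{\mu_0+2\delta})\le\int|\nabla\tilde v|/\int\tilde v$. Letting $d\to\infty$ and then $\delta\to0$, we obtain
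$$
\limsup_{d\to\infty}\frac{w(T_d)h(T_d)}d\le4\mu_0\sqrt{a-\mu_0}\le\max_{0\le s\le a}4s\sqrt{a-s}=\kappa_0.\qquad∎
$$

**Proposition 4.7.** *The sequence $M_d/d$ converges.*

*Proof.* The sequence is bounded by Theorem 3.3. Call its lower limit $\underline\kappa$. Note also that $M_d$ is nondecreasing: the cylinder $K\times[0,w(K)]$ has the same minimal width as $K$ and, by slicing, a Cheeger constant at least as large.

Fix $\varepsilon\in(0,1/4)$ and $K\in\mathcal K^d$ with $w(K)=1$, and write $\lambda=\lambda_1(K)$. We use $K$ to build competitors in dimension $kd$. Place the origin at the center of a largest inscribed ball, and let $j$ be the gauge of $K$. By (2.2), $|\nabla j|^2\le r(K)^{-2}\le4(d+1)$.

*Step 1: replacing the boundary condition with a potential.* We use the standard IMS localization. Let $\chi(s)=\sqrt{2/\varepsilon}\,\sin(\pi s/\varepsilon)$ on $[0,\varepsilon]$, and $\chi=0$ elsewhere. For $v\in C_c^\infty(\mathbb R^d)$ and $s>0$, the function $v_s=v\,\chi(s-j)$ vanishes outside $sK$, and $s\le j+\varepsilon$ on its support. Hence
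$$
\int|\nabla v_s|^2\ge\frac\lambda{s^2}\int v_s^2\ge\lambda\int\frac{v_s^2}{(j+\varepsilon)^2}.
$$
Integrate in $s$, using $\int\chi^2=1$, $\int\chi\chi'=0$ and $\int\chi'^2=\pi^2/\varepsilon^2$. This yields
$$
\int|\nabla v|^2+\frac{4\pi^2(d+1)}{\varepsilon^2}\int v^2\ge\lambda\int\frac{v^2}{(j+\varepsilon)^2}.
$$
From $(j+\varepsilon)^{-2}\ge2-(j+\varepsilon)^2$ we get $(j+\varepsilon)^{-2}+\min\{j^2,2\}\ge2-4\varepsilon$. Thus, with $q=\lambda\min\{j^2,2\}$,
$$
\int\big(|\nabla v|^2+qv^2\big)\ge E\int v^2,\qquad E=(2-4\varepsilon)\lambda-\frac{4\pi^2(d+1)}{\varepsilon^2}.
$$

By the Allegretto–Piepenbrink theorem [13, Thm. C.8.1], this inequality implies that $-\Delta\phi+q\phi=E\phi$ has a positive solution on $\mathbb R^d$. Since $q$ is bounded and Lipschitz, the Harnack and Schauder estimates on unit balls show that $(|\nabla\phi|+|D^2\phi|)/\phi$ is bounded. Hence $\Psi=-\nabla\phi/\phi$ has a finite Lipschitz constant $L$, and
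$$
\operatorname{div}\Psi=|\Psi|^2+E-q.
$$

*Step 2: the competitors.* Consider the convex body
$$
K_k=\Big\{(x_1,\dots,x_k)\in(\mathbb R^d)^k:\ \sum_ij(x_i)^2\le k\Big\}.
$$
By (2.1), each $z_i\in\mathbb R^d$ is a difference of two points of $|z_i|K$. Therefore $w(K_k)\ge\sqrt k$. The field $Y=(\Psi(x_1),\dots,\Psi(x_k))$ is $L$-Lipschitz. On $K_k$ we have $\sum_iq(x_i)\le k\lambda$, so
$$
\operatorname{div}Y\ge|Y|^2+k(E-\lambda).
$$
If $E>\lambda$, Lemma 4.5 gives $M_{kd}^2\ge4k\big(k(E-\lambda)-L\big)$ for large $k$. Letting $k\to\infty$ and using the monotonicity of $(M_N)_N$, we get $\underline\kappa^2\ge4(E-\lambda)/d^2$. This bound is trivially true if $E\le\lambda$. By (2.2),
$$
\underline\kappa^2\ge(1-4\varepsilon)\frac{h(K)^2}{d^2}-\frac{16\pi^2(d+1)}{\varepsilon^2d^2}.
$$
Take the supremum over $K$, then the upper limit as $d\to\infty$, and finally let $\varepsilon\to0$. We obtain $\underline\kappa\ge\limsup_dM_d/d$. ∎

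By Proposition 4.7 the limit $\kappa$ exists. Proposition 4.6 shows that $\kappa>\kappa_0$ and that the ratio in Theorem 3.4 tends to $\kappa/\kappa_0$. Theorem 3.3 gives $\kappa\le6$, and $6/\kappa_0<1.091$. This proves Theorem 3.4. ∎
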